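\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{property}[theorem]{Property}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}

\title{Balanced Rank-One Matrix Pursuit: \\ An Order-Optimal Linear Rate for Every Observation Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal rank-one matrix pursuit fits a partially observed $n\times m$ matrix by adding one rank-one matrix per iteration. Wang, Lai, Lu, Fan, Davulcu and Ye proved that each iteration multiplies the squared residual by at most $1-1/\min(m,n)$. In this paper, we give a new rule for choosing the rank-one matrix. It replaces $\min(m,n)$ by a number that is never larger and is at most $12d$, where $d$ is the maximum average degree of the bipartite graph of observed entries. The rule is deterministic, runs in linear time, and needs no assumption on the data or on the pattern. With $O(n\log n)$ random observations of a square matrix, the iteration bound drops from $O(n\log(1/\epsilon))$ to $O(\log n\log(1/\epsilon))$. The rate has the optimal order for every pattern: no rank-one pursuit can guarantee a factor below $1-12/d$. We also bound the change in the unobserved entries, obtain an asymptotically sharp rate for matrix sensing, and improve the rate of the original algorithm on sparse patterns when it uses a few randomly started power iterations.
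\end{abstract}

\begin{keywords}
Low rank, matrix completion, matching pursuit, linear convergence, maximum average degree
\end{keywords}

\section{Introduction}

Collaborative filtering, image recovery and many other learning tasks lead to a matrix $Y\in\R^{n\times m}$ that is known only on a set $\Omega$ of positions. One then looks for a matrix of small rank that fits the known entries:
\begin{equation}\label{problem}
\min_{X\in\R^{n\times m}}\ \sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2\qquad\text{s.t.}\quad \rk(X)\le k .
\end{equation}
A rank-one pursuit attacks this problem by adding one rank-one basis matrix in each iteration. Its convergence rate controls both the running time and the rank of the output. We determine the best possible linear rate, up to an absolute constant, for every $\Omega$.

\subsection{Related Works}

Wang et al.\ \cite{Wang} carried orthogonal matching pursuit \cite{Pati} over to problem \eqref{problem}. Their algorithm OR1MP takes a top singular pair of the observed residual $R_k$ as its next basis matrix, and then refits all weights by least squares. The economic version EOR1MP refits two weights only. Their main result \cite[Theorems 3.1 and 4.1]{Wang} is that both versions satisfy
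\begin{equation}\label{old}
\|R_k\|\le\left(\sqrt{1-\frac1{\min(m,n)}}\right)^{k-1}\|Y\|_\Omega
\end{equation}
for all $Y$ and $\Omega$. They give the same rate for matrix sensing, and a slower one for inexact singular vectors. Yao and Kwok \cite{Yao} extend the method to other losses. Their rate for matrix completion is governed by $\sigma_1(R_k)^2/\|R_k\|^2$, whose worst case is again $1/\min(m,n)$.

Faster rates are known under further hypotheses. Khanna et al.\ \cite{Khanna} and Axiotis and Sviridenko \cite{Axiotis} show that the greedy method of \cite{GECO} competes with the best rank-$r$ matrix after $O(r\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is a rank-restricted condition number. For problem \eqref{problem}, $\kappa$ is infinite as soon as one entry is missing. Bhaskara et al.\ \cite{Bhaskara} prove additive error bounds for a greedy method in weighted low rank approximation, under a condition on the instance. Recovery theorems, from \cite{Candes} to recent ones such as \cite{Cai}, assume a low rank incoherent matrix and random sampling.

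The graph of observed entries is known to control exact fitting. Bernstein, Blekherman and Sinn \cite[Proposition 2.9 and Corollary 4.5]{BBS} show that every partial matrix has a completion whose rank is at most twice the degeneracy of this graph. That argument is algebraic. It gives no decrease of the residual per rank-one term and no bound on the norm of the completion. Graph parameters also appear in a different problem, that of approximating a matrix by one with a fixed sparsity pattern from matrix-vector products. Amsel et al.\ \cite{Amsel} bound the number of products in terms of the maximum row degree. Musco and Ramesh \cite{Musco} show that the degeneracy determines it up to a logarithmic factor.

To our knowledge, \eqref{old} remains the best linear rate for rank-one pursuit on arbitrary data and patterns. It has two shortcomings:
\begin{itemize}
\item It ignores $\Omega$. The same number of iterations is predicted for $n\log n$ observations as for $n^2$.
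\item Its proof bounds the norm of a basis matrix on $\Omega$ by its full norm. For exact singular vectors this loss is real, as we show in Section~\ref{sec:svd}.
\end{itemize}

We keep the weight updates of \cite{Wang} and change the choice of the basis matrix. The main idea is to scale each column by its residual norm, discard a suitable set of columns, and fit every row by scalar least squares. Our contributions are the following, where $d$ is the maximum average degree of the graph of observed entries.
\begin{itemize}
\item We replace $\min(m,n)$ in \eqref{old} by a number $\Lambda\le\min\{m,n,\sqrt{|\Omega|},12d\}$. Each basis matrix is found deterministically in $O(|\Omega|+m+n)$ operations.
\item We prove for every $\Omega$ that no rank-one pursuit can replace $\Lambda$ by a number below $d/12$.
\item We give a damped version with a rate of the same order, which also controls the nuclear norm and the unobserved entries of the output.
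\item For sensing with $N$ arbitrary linear measurements, we replace $\min(m,n)$ by at most $(1+\sqrt{8N+1})/2$. This is optimal up to an additive one for infinitely many $N$.
\item We show that OR1MP and EOR1MP themselves gain a polynomial factor on sparse patterns when they use a fixed number of power iterations from a Gaussian start.
\end{itemize}

\subsection{Notations and Organization}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_1$ for the largest singular value. The matrix $A_\Omega$ equals $A$ on $\Omega$ and vanishes on the complement $\Omega^c$, and $\|A\|_\Omega=\|A_\Omega\|$. A fraction with denominator zero is read as zero. A square root counts as one operation.

The pattern $\Omega$ is nonempty, and $\Omega_i=\{j:(i,j)\in\Omega\}$. We view $\Omega$ as the edge set of a bipartite graph on the rows and columns. Its maximum average degree is
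\[
d=\max_{I,J}\ \frac{2\,|\Omega\cap(I\times J)|}{|I|+|J|},
\]
where $I$ ranges over sets of rows and $J$ over sets of columns. Let $\Delta_r$ and $\Delta_c$ be the largest numbers of observations in a row and in a column. Let $\lambda$ be the largest singular value of the $0$-$1$ indicator matrix of $\Omega$. Let $\nu$ be the least number of rows and columns that together cover $\Omega$. By K\H{o}nig's theorem, $\nu$ is also the size of a largest matching in $\Omega$. The definitions give
\[
\Delta_r\le m,\qquad \Delta_c\le n,\qquad \lambda\le\sqrt{|\Omega|},\qquad \nu\le\min(m,n),\qquad 1\le d\le2\nu .
\]

Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:conv} proves its rate. Section~\ref{sec:econ} treats the economic and damped versions. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:sensing} treats matrix sensing. Section~\ref{sec:svd} returns to singular vector bases, and Section~\ref{sec:concl} concludes.

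\section{Balanced Rank-One Matrix Pursuit}\label{sec:alg}

Let $R=R_\Omega\neq0$ be the current residual. The \emph{gain} of a matrix $M$ is
\begin{equation}\label{gain}
G(M)=\frac{\langle R,M\rangle^2}{\|M\|_\Omega^2}=\|R\|^2-\min_{\theta\in\R}\|R-\theta M\|_\Omega^2 .
\end{equation}
Among rank-one matrices of unit norm, a top singular pair maximizes the numerator but takes no account of the denominator. We construct a rank-one matrix that balances the two. The construction has a damping parameter $\mu\in[0,1]$, which is zero in the main algorithm and positive in Section~\ref{sec:econ}.

A \emph{profile} is a vector $w\in\R^m$ with nonnegative entries. We define its row sums $W_i$ and its \emph{score} $\Phi(w)$ by
\begin{equation}\label{score}
W_i=\sum_{j\in\Omega_i}w_j+\mu\sum_{j\notin\Omega_i}w_j,\qquad
\Phi(w)=\sum_{(i,j)\in\Omega}R_{ij}^2\,\frac{w_j}{W_i}.
\end{equation}
A profile and signs $\varepsilon_j\in\{-1,1\}$ determine a matrix $uv^T$ through
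\begin{equation}\label{uv}
v_j=\varepsilon_j\sqrt{w_j},\qquad u_i=\frac{(Rv)_i}{W_i}.
\end{equation}
For $\mu=0$, $u_i$ is the least squares coefficient of row $i$ against $v$ on the observed positions. We choose the signs in the order $j=1,\dots,m$ so that
\begin{equation}\label{signs}
\varepsilon_j\sum_i\frac{R_{ij}z_i}{W_i}\ge0,\qquad\text{where } z_i=\sum_{l<j}R_{il}v_l .
\end{equation}

We shall see that the gain is at least the score, so it remains to find a good profile. Denote the squared row and column norms of the residual by
\[
a_i=\sum_jR_{ij}^2,\qquad b_j=\sum_iR_{ij}^2 .
\]
We use the \emph{flat} profile $w_j=1$, the \emph{root} profile $w_j=\sqrt{b_j}$, and the \emph{thinned} profile $w_j=\eta_jb_j$, where $\eta\in\{0,1\}^m$ is found as follows. For $(i,j)\in\Omega$ put
\[
x_{ij}=\frac{b_j}{a_i+b_j},\qquad
h_{ij}=\begin{cases}R_{ij}^2&\text{if }a_i<b_j,\\ R_{ij}^2/2&\text{if }a_i=b_j,\\ 0&\text{if }a_i>b_j,\end{cases}
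\]
and define on $[0,1]^m$ the function
\begin{equation}\label{F}
F(\eta)=\sum_{(i,j)\in\Omega}h_{ij}\eta_j\Bigg(1-\sum_{l\in\Omega_i\setminus\{j\}}x_{il}\eta_l-\frac{\mu}{b_j}\sum_{l\ne j}b_l\eta_l\Bigg).
\end{equation}
Start from $\eta=q\mathbf 1$, where $q\in[0,1]$ maximizes the quadratic $F(q\mathbf 1)$. For $j=1,\dots,m$, replace $\eta_j$ by $0$ or $1$, whichever makes $F$ larger. Since $F$ is affine in each coordinate, no replacement decreases it.

The same construction applies to $R^T$ with the transposed pattern, and we mark the resulting quantities with a prime. Algorithm~\ref{alg:basis} selects the best of the six profiles. The Appendix shows that it takes $O(|\Omega|+m+n)$ operations. It does not need to know $d$, $\lambda$ or $\nu$. The full method is Algorithm~\ref{alg:main}. Here and below, an algorithm that reaches a zero residual stops, and all later residuals are taken to be zero.

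\begin{algorithm}[ht]
\caption{Balanced Basis}\label{alg:basis}
\begin{algorithmic}
\STATE {\bfseries Input:} $\Omega$, a residual $R=R_\Omega\ne0$, and $\mu\in[0,1]$.
\STATE {\bfseries Step 1}: Form the flat, root and thinned profiles of $R$ and of $R^T$.
\STATE {\bfseries Step 2}: For a profile of largest score, compute $u$ and $v$ from \eqref{uv} and \eqref{signs}.
\STATE {\bfseries Output:} $D=uv^T$, transposed back if the profile belongs to $R^T$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Balanced Orthogonal Rank-One Matrix Pursuit}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $\Omega$, $Y_\Omega$, and a target rank or accuracy.
\STATE {\bfseries Initialize:} $X_0=0$ and $k=1$.
\REPEAT
\STATE {\bfseries Step 1}: Apply Algorithm~\ref{alg:basis} with $\mu=0$ to $R_k=Y_\Omega-X_{k-1}$, and let $M_k=D/\|D\|$.
\STATE {\bfseries Step 2}: Let $\theta^k$ minimize $\|Y-\sum_{i\le k}\theta_iM_i\|_\Omega$.
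\STATE {\bfseries Step 3}: Let $\hat Y=\sum_{i\le k}\theta^k_iM_i$ and $X_k=\hat Y_\Omega$, and increase $k$ by one.
\UNTIL{the target is reached}
\STATE {\bfseries Output:} $\hat Y$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Steps 2 and 3 of Algorithm~\ref{alg:main} are those of OR1MP. Fitting each row or column against a fixed vector is a half step of alternating least squares, and is also used in \cite{Bhaskara}. Row-wise regression against random vectors appears in \cite{Amsel,Musco}. The choices of $\varepsilon$ and $\eta$ are instances of the method of conditional expectations \cite{Alon}. The new ingredients are the profiles that depend on the residual and the bounds on their scores.
\end{remark}

\section{Convergence Analysis of Algorithm~\ref{alg:main}}\label{sec:conv}

Our main result is the following improvement of \eqref{old}.

\begin{theorem}\label{thm:main}
Let $\Lambda=\min\{\Delta_r,\ \Delta_c,\ \lambda,\ 12d\}$. For every $Y$ and $\Omega$, Algorithm~\ref{alg:main} satisfies
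\[
\|R_k\|\le\left(\sqrt{1-\frac1{\Lambda}}\right)^{k-1}\|Y\|_\Omega,\qquad\forall k\ge1 .
\]
\end{theorem}

We prepare the proof with five properties, in which $R=R_\Omega\ne0$ is fixed. The first one turns a score into a gain.

\begin{property}\label{p:signs}
For any profile and any signs, the number $Q=\sum_i(Rv)_i^2/W_i$ satisfies
\[
Q=\langle R,uv^T\rangle=\|uv^T\|_\Omega^2+\mu\|uv^T\|_{\Omega^c}^2 .
\]
The signs \eqref{signs} give $Q\ge\Phi(w)$. Independent uniform signs give $\E Q=\Phi(w)$.
\end{property}

\begin{proof}
The last two expressions in the display equal $\sum_iu_i(Rv)_i$ and $\sum_iu_i^2W_i$, and both are $Q$ by \eqref{uv}. When column $j$ is added to the partial sums $z_i$, the quantity $\sum_iz_i^2/W_i$ grows by
\[
w_j\sum_i\frac{R_{ij}^2}{W_i}+2\sqrt{w_j}\,\varepsilon_j\sum_i\frac{R_{ij}z_i}{W_i}.
\]
These increments add up to $Q$, and their first terms add up to $\Phi(w)$. The second terms are nonnegative under \eqref{signs}, and have mean zero for random signs.
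\end{proof}

The flat and root profiles account for the first three terms in $\Lambda$.

\begin{property}\label{p:two}
Let $\mu=0$. One of the two flat profiles has score at least $\|R\|^2/\min(\Delta_r,\Delta_c)$. One of the two root profiles has score at least $\|R\|^2/\lambda$.
\end{property}

\begin{proof}
The flat profile of $R$ has score $\sum_ia_i/|\Omega_i|\ge\|R\|^2/\Delta_r$. Likewise, that of $R^T$ has score at least $\|R\|^2/\Delta_c$.

Let $\Phi,\Phi'$ be the scores of the root profiles, and put $\xi_i=W_i/\sqrt{a_i}$ and $\zeta_j=W'_j/\sqrt{b_j}$. If $R_{ij}\ne0$, then $\xi_i,\zeta_j>0$, and two uses of the arithmetic-geometric mean inequality give
\[
\frac{\sqrt{b_j}}{W_i}+\frac{\sqrt{a_i}}{W'_j}\ge\frac2{\sqrt{\xi_i\zeta_j}}\ge\frac4{\xi_i+\zeta_j}.
\]
The vectors $(\sqrt{a_i})$ and $(\sqrt{b_j})$ both have norm $\|R\|$, so
\[
\sum_{(i,j)\in\Omega}R_{ij}^2(\xi_i+\zeta_j)=2\sum_{(i,j)\in\Omega}\sqrt{a_ib_j}\le2\lambda\|R\|^2 .
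\]
The Cauchy--Schwarz inequality now yields
\[
\Phi+\Phi'\ge\sum_{R_{ij}\ne0}\frac{4R_{ij}^2}{\xi_i+\zeta_j}\ge\frac{4\|R\|^4}{2\lambda\|R\|^2}=\frac{2\|R\|^2}{\lambda},
\]
which proves the second claim.
\end{proof}

The parameter $d$ enters through a standard inequality, which underlies the linear program for densest subgraphs \cite{Charikar}.

\begin{property}\label{p:density}
For all nonnegative numbers $f_i$ and $g_j$,
\[
\sum_{(i,j)\in\Omega}\min(f_i,g_j)\le\frac d2\Big(\sum_if_i+\sum_jg_j\Big).
\]
\end{property}

\begin{proof}
Let $I_\tau=\{i:f_i>\tau\}$ and $J_\tau=\{j:g_j>\tau\}$. Integrate the inequality $|\Omega\cap(I_\tau\times J_\tau)|\le\frac d2(|I_\tau|+|J_\tau|)$ over $\tau>0$.
\end{proof}

We next show that $F$ is a lower estimate for the score.

\begin{property}\label{p:F}
If $\eta\in\{0,1\}^m$ and $w_j=\eta_jb_j$, then $\Phi(w)\ge F(\eta)$.
\end{property}

\begin{proof}
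Fix $(i,j)\in\Omega$ with $h_{ij}\eta_j>0$. Then $w_j=b_j\ge a_i>0$. Define
\[
y_l=\frac{\eta_lb_l}{a_i}\quad(l\in\Omega_i\setminus\{j\}),\qquad y_0=\frac\mu{b_j}\sum_{l\ne j}\eta_lb_l,
\]
and let $y$ be the sum of all these numbers. By \eqref{score} we have $W_i/w_j\le1+y$. Hence
\[
\frac{w_j}{W_i}\ge1-\frac y{1+y}\ge1-\sum_{l\in\Omega_i\setminus\{j\}}\frac{y_l}{1+y_l}-y_0 .
\]
Since $\eta_l\in\{0,1\}$, we have $y_l/(1+y_l)=x_{il}\eta_l$, so the right side is the bracket in \eqref{F}. Multiply by $h_{ij}$ and sum over these pairs $(i,j)$. The right side becomes $F(\eta)$. The left side is at most $\Phi(w)$, because $h_{ij}\le R_{ij}^2$.
\end{proof}

The last property is the key estimate.

\begin{property}\label{p:thin}
Let $K=12d+8\mu\nu$. One of the two thinned profiles has score at least $\|R\|^2/K$.
\end{property}

\begin{proof}
We index the quantities for $R^T$ by the positions $(i,j)$ of $R$. Then $h_{ij}+h'_{ij}=R_{ij}^2$ and $x'_{ij}=a_i/(a_i+b_j)$. Put $\bar a_i=\sum_jh_{ij}$ and $\bar b_j=\sum_ih'_{ij}$, so that
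\begin{equation}\label{bars}
\bar a_i\le a_i,\qquad \bar b_j\le b_j,\qquad \sum_i\bar a_i+\sum_j\bar b_j=\|R\|^2 .
\end{equation}
Note that $h_{ij}>0$ implies $b_j=\max(a_i,b_j)$, and $h'_{ij}>0$ implies $a_i=\max(a_i,b_j)$. Including the terms $l=j$ in \eqref{F} can only lower its value. Hence, for $q\in[0,1]$,
\begin{equation}\label{sumF}
F(q\mathbf1)+F'(q\mathbf1)\ge q\|R\|^2-q^2\big(S_1+\mu\|R\|^2S_2\big),
\end{equation}
where
\[
S_1=\sum_{(i,j)\in\Omega}\frac{\bar a_ib_j+\bar b_ja_i}{a_i+b_j},\qquad
S_2=\sum_{(i,j)\in\Omega}\frac{R_{ij}^2}{\max(a_i,b_j)} .
\]
As $\bar b_j\le b_j\le a_i+b_j$, the $(i,j)$ term of $S_1$ is at most $\bar a_i+a_i$. By symmetry it is also at most $\bar b_j+b_j$. Property~\ref{p:density} and \eqref{bars} therefore give
\[
S_1\le\frac d2\Big(\sum_i(\bar a_i+a_i)+\sum_j(\bar b_j+b_j)\Big)=\frac{3d}2\|R\|^2 .
\]
The terms of $S_2$ in any one row or column add up to at most $1$. Since $\nu$ rows and columns cover $\Omega$, we get $S_2\le\nu$.

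Thus the right side of \eqref{sumF} is at least $(q-q^2K/8)\|R\|^2$. At $q=4/K\le1/3$ this equals $2\|R\|^2/K$, so one of $F(q\mathbf1)$ and $F'(q\mathbf1)$ is at least $\|R\|^2/K$. Optimizing $q$ and rounding to a $0$-$1$ vector do not decrease that value. Property~\ref{p:F} finishes the proof.
\end{proof}

The theorem follows by combining these properties.

{\em Proof of Theorem~\ref{thm:main}.}
Suppose $R_k\ne0$. By Properties~\ref{p:two} and \ref{p:thin} with $\mu=0$, the selected profile has score at least $\|R_k\|^2/\Lambda$. Property~\ref{p:signs} gives
\[
\langle R_k,D\rangle=\|D\|_\Omega^2=Q\ge\|R_k\|^2/\Lambda>0 .
\]
In particular $M_k$ is well defined. The matrix $X_{k-1}+D_\Omega$ lies in the span of $(M_1)_\Omega,\dots,(M_k)_\Omega$, so Step 2 ensures that
\begin{equation}\label{onestep}
\|R_{k+1}\|^2\le\|R_k-D\|_\Omega^2=\|R_k\|^2-Q\le\Big(1-\frac1\Lambda\Big)\|R_k\|^2 .
\end{equation}
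The claim follows by induction from $R_1=Y_\Omega$. \hfill$\square$

\begin{remark}\label{r:examples}
We always have $\Lambda\le\min\{m,n,\sqrt{|\Omega|}\}$. So the bound is never worse than \eqref{old}, and it is strictly better for every square matrix with a missing entry. If the entries of an $n\times n$ matrix are observed independently with probability $p\ge(\log n)/n$, the Chernoff bound gives $\Lambda\le\Delta_r=O(pn)$ with high probability. The term $12d$ matters for uneven patterns. If $\Omega$ consists of the diagonal, the first row and the first column, then $\Delta_r=\Delta_c=\nu=n$ and $\lambda\ge\sqrt n$, while $d\le4$.
\end{remark}

\begin{remark}
By \eqref{gain}, the theorem remains true if $D$ is replaced by any rank-one matrix with at least the same gain. For example, one may also compute a top singular pair of $R_k$ and keep the better candidate, or refine $D$ by alternating least squares.
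\end{remark}

\section{Economic and Damped Pursuit Algorithms}\label{sec:econ}

Step 2 of Algorithm~\ref{alg:main} works with all previous bases on $\Omega$. The economic update of \cite{Wang} avoids this. It sets $X_k=\alpha_1X_{k-1}+\alpha_2(M_k)_\Omega$, with the two weights chosen to minimize $\|Y_\Omega-X_k\|$.

\begin{theorem}\label{thm:econ}
Theorem~\ref{thm:main} also holds with the economic update. For $0<\epsilon\le1/2$, this version reaches $\|R_k\|\le\epsilon\|Y\|_\Omega$ in $O\big(\Lambda(|\Omega|+m+n)\log(1/\epsilon)\big)$ operations, with the output stored in factored form.
\end{theorem}

\begin{proof}
The choice $\alpha_1=1$, $\alpha_2=\|D\|$ is feasible, so \eqref{onestep} still holds. Hence $\lceil2\Lambda\log(1/\epsilon)\rceil$ iterations suffice. Each costs $O(|\Omega|+m+n)$, and the rescalings of the earlier weights can be applied in one pass at the end.
\end{proof}

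Like \eqref{old}, these bounds concern only the observed entries. One may worry that the faster rate comes at the price of very large values elsewhere. The parameter $\mu$ prevents this. Fix $0<\mu\le1$ and any initial estimate $\hat Y_0$. The \emph{damped pursuit} applies Algorithm~\ref{alg:basis} with this $\mu$ to $R_k=(Y-\hat Y_{k-1})_\Omega$, calls the output $D_k$, and sets $\hat Y_k=\hat Y_{k-1}+D_k$. We put $D_k=0$ if $R_k=0$.

\begin{theorem}\label{thm:damped}
Let $K=12d+8\mu\nu$. For all $k\ge1$, the damped pursuit satisfies
\[
\|R_{k+1}\|^2\le\Big(1-\frac1K\Big)^k\|R_1\|^2,\qquad
\|\hat Y_k-\hat Y_0\|_*\le2\sqrt{K/\mu}\,\|R_1\| .
\]
If \eqref{signs} is replaced by independent uniform signs, both bounds hold in expectation, and moreover
\[
\E\|\hat Y_k-Y\|_{\Omega^c}^2\le\|\hat Y_0-Y\|_{\Omega^c}^2+\frac1\mu\|\hat Y_0-Y\|_\Omega^2 .
\]
\end{theorem}

\begin{proof}
Let $\E_k$ denote expectation given the first $k-1$ iterations. In the deterministic case it has no effect. Put $Q_k=\langle R_k,D_k\rangle$. Properties~\ref{p:signs} and \ref{p:thin} give $\E_kQ_k\ge\|R_k\|^2/K$ and
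\begin{equation}\label{damp}
\mu\|D_k\|^2\le Q_k\le2Q_k-\|D_k\|_\Omega^2=\|R_k\|^2-\|R_{k+1}\|^2 .
\end{equation}
The first bound follows. If $R_k\ne0$, then, since $D_k$ has rank at most one,
\[
\sqrt\mu\,\E_k\|D_k\|_*\le\sqrt{\E_kQ_k}\le\sqrt K\,\frac{\E_kQ_k}{\|R_k\|}\le2\sqrt K\,\E_k\big(\|R_k\|-\|R_{k+1}\|\big).
\]
The last step uses \eqref{damp} and $\|R_{k+1}\|\le\|R_k\|$. Summing over the iterations gives the second bound.

Now let the signs be random. The profile is chosen before they are drawn. So \eqref{uv} gives $\E_k[u_iv_j]=(R_k)_{ij}w_j/W_i$, which vanishes for $(i,j)\notin\Omega$, and likewise in the transposed case. Thus the matrices $(D_k)_{\Omega^c}$ are martingale differences, and
\[
\E\|\hat Y_k-Y\|_{\Omega^c}^2=\|\hat Y_0-Y\|_{\Omega^c}^2+\sum_{l\le k}\E\|D_l\|_{\Omega^c}^2 .
\]
By \eqref{damp}, the last sum is at most $\|R_1\|^2/\mu$.
\end{proof}

\begin{remark}
Take $\hat Y_0=0$ and $\mu=d/(2\nu)$. Then $K=16d$ and $\|\hat Y_k\|_*\le12\sqrt\nu\,\|Y\|_\Omega$. This norm bound has the optimal order for every pattern. Indeed, if $Y$ is the indicator matrix of a largest matching, then $\sigma_1(Y)=1$, and every completion $X$ has $\|X\|_*\ge\langle X,Y\rangle=\sqrt\nu\,\|Y\|_\Omega$.
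\end{remark}

\begin{remark}
Take $\mu=|\Omega|/(mn)$. Then $\mu\nu\le2|\Omega|/(m+n)\le d$, so $K\le20d$. With random signs,
\[
\frac{\E\|\hat Y_k-Y\|_{\Omega^c}^2}{mn}\le\frac{\|\hat Y_0-Y\|_{\Omega^c}^2}{mn}+\frac{\|\hat Y_0-Y\|_\Omega^2}{|\Omega|}.
\]
So the pursuit may start from any estimator, such as the output of a few OR1MP iterations. The expected prediction error grows by at most the mean squared training error of that estimator.
\end{remark}

\section{Optimality of the Convergence Rate}\label{sec:lower}

After $k$ iterations, any rank-one pursuit holds a matrix of rank at most $k$. The next theorem therefore applies to every choice of bases and weights, whatever its cost.

\begin{theorem}\label{thm:lower}
For every $\Omega$ there is a real matrix $Y$ with $Y_\Omega\ne0$ such that, for all $k\ge1$ and all real $X$ of rank at most $k$,
\[
\|Y-X\|_\Omega^2\ge\Big(1-\frac{12k}d\Big)\|Y\|_\Omega^2 .
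\]
\end{theorem}

A low rank matrix of unit norm on $\Omega$ can be arbitrarily large elsewhere, so the usual nets of low rank matrices do not apply. We use instead the tensor power method of Barvinok \cite{Barvinok02} and Harrow \cite{Harrow}.

Choose $I$ and $J$ that attain $d$. Let $\Omega'=\Omega\cap(I\times J)$, $N=|\Omega'|$ and $s=|I|+|J|$, so that $d=2N/s$. For a matrix $X$, let $\dot x\in\R^N$ list its entries on $\Omega'$. For $k\ge1$ put $t=ks$, and let $\mathcal V_k\subset(\mathbb C^N)^{\otimes t}$ be the complex span of the tensors $\dot x^{\otimes t}$ with $\rk(X)\le k$.

\begin{property}\label{p:dim}
$\dim\mathcal V_k\le t^{2t}/(t!)^2$.
\end{property}

\begin{proof}
Write the $I\times J$ block of $X$ as $UV^T$, where $U$ and $V$ have $k$ columns. Then $\dot x^{\otimes t}$ is a tensor-valued polynomial, homogeneous of degree $t$ in the entries of $U$ and of degree $t$ in those of $V$. Its values lie in the span of its coefficients. Counting monomials gives
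\[
\dim\mathcal V_k\le\binom{k|I|+t-1}{t}\binom{k|J|+t-1}{t}\le\frac{(k|I|+t/2)^t\,(k|J|+t/2)^t}{(t!)^2}\le\frac{t^{2t}}{(t!)^2}.
\]
The last two steps use the arithmetic-geometric mean inequality and $k|I|+k|J|=t$.
\end{proof}

{\em Proof of Theorem~\ref{thm:lower}.}
The claim is trivial if $d\le12$. Let $d>12$. Since $N\le s^2/4$, we have $s\ge2d>24$.

Let $z$ be uniform on the unit sphere of $\mathbb C^N$. We use the standard fact \cite{Harrow} that $\E[z^{\otimes t}(z^{\otimes t})^*]$ equals the orthogonal projector onto the symmetric tensors divided by $\binom{N+t-1}{t}$. Let $\Pi_k$ be the orthogonal projector onto $\mathcal V_k$, which consists of symmetric tensors. Property~\ref{p:dim}, $\binom{N+t-1}t\ge N^t/t!$ and $t!\ge(t/e)^t$ give
\[
\E\|\Pi_kz^{\otimes t}\|^2=\frac{\dim\mathcal V_k}{\binom{N+t-1}t}\le\frac{t^{2t}}{t!\,N^t}\le\Big(\frac{et}N\Big)^t .
\]
By Markov's inequality, $\|\Pi_kz^{\otimes t}\|^2$ exceeds $(3t/N)^t$ with probability at most $(e/3)^{ks}<10^{-k}$. These probabilities sum to less than one, so we can fix $z$ for which this happens for no $k$. Whenever $\rk(X)\le k$,
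\[
|\langle z,\dot x\rangle|^{2}=|\langle\Pi_kz^{\otimes t},\dot x^{\otimes t}\rangle|^{2/t}\le\frac{3t}N\|\dot x\|^2=\frac{6k}d\|\dot x\|^2 .
\]
Let $\dot y$ be the longer of the real and imaginary parts of $z$. Then $\|\dot y\|^2\ge1/2$. As $\dot x$ is real, $\langle\dot y,\dot x\rangle^2\le(12k/d)\|\dot y\|^2\|\dot x\|^2$. Let $Y$ have the entries $\dot y$ on $\Omega'$ and zeros elsewhere. Then
\[
\|Y-X\|_\Omega^2\ge\|\dot y-\dot x\|^2\ge\|\dot y\|^2-\frac{\langle\dot y,\dot x\rangle^2}{\|\dot x\|^2}\ge\Big(1-\frac{12k}d\Big)\|Y\|_\Omega^2,
\]
as claimed. \hfill$\square$

Taking $k=1$, we see that the best number that can replace $\min(m,n)$ in \eqref{old} lies between $d/12$ and $12d$, for every $\Omega$. The two theorems also describe the worst case of problem \eqref{problem} in every rank.

\begin{corollary}
For every $\Omega$ and every $k\ge1$,
\[
1-\frac{12k}d\ \le\ \sup_{Y_\Omega\ne0}\ \inf_{\rk(X)\le k}\frac{\|Y-X\|_\Omega^2}{\|Y\|_\Omega^2}\ \le\ \max\Big\{0,\ 1-\frac k{14d}\Big\}.
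\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For $k\le2d$, Theorem~\ref{thm:main} gives the upper bound, since
\[
\Big(1-\frac1{12d}\Big)^k\le\frac{12d}{12d+k}\le1-\frac k{14d}.
\]
For $k>2d$ an exact fit exists by \cite{BBS}, and we include a short argument. Let $\delta=\lfloor d\rfloor$. Every subgraph has a vertex of degree at most $\delta$, so the rows and columns can be ordered with at most $\delta$ earlier neighbors each. Following this order, use interpolation to assign polynomials $f_i$ and $g_j$ of degree less than $\delta$ such that $f_i(j)+g_j(i)=Y_{ij}$ on $\Omega$. The matrix with entries $f_i(j)+g_j(i)$ has rank at most $2\delta$.
\end{proof}

\begin{remark}
The optimality concerns the contraction factor. As the corollary shows, the factor $\log(1/\epsilon)$ in the iteration count is not needed for the mere existence of a low rank fit.
\end{remark}

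\section{An Extension to Matrix Sensing}\label{sec:sensing}

Suppose now that we are given $\mathcal A(Y)$ for a linear map $\mathcal A$ of rank $N\ge1$. Let $\mathcal P$ be the orthogonal projector onto the orthogonal complement of its null space. The data determine $\mathcal PY$. Let $E_1,\dots,E_N$ be an orthonormal basis of the range of $\mathcal P$, and put $\Gamma=\sum_lE_lE_l^T$. For matrix completion, $\Gamma$ is the diagonal matrix of row degrees.

As in \cite[Section 5]{Wang}, let $R_1=\mathcal PY$ and $R_{k+1}=\mathcal P(Y-\sum_{i\le k}\theta_iM_i)$ with least squares weights. The gain is defined by \eqref{gain}, with $\|\mathcal P(\cdot)\|$ in place of $\|\cdot\|_\Omega$. We let $M_k$ be whichever of two candidates has the larger gain. One is formed by a top singular pair of $R_k$. The other is $R_kgg^T$, for a fresh standard Gaussian vector $g\in\R^m$.

\begin{theorem}\label{thm:sensing}
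For every $\mathcal A$, $Y$ and $k\ge1$, we have $\E\|R_k\|^2\le(1-1/L)^{k-1}\|R_1\|^2$, where
\[
L=\min\Big\{m,\ n,\ \frac{1+\sqrt{8N+1}}2,\ 1+2\sigma_1(\Gamma)\Big\}.
\]
\end{theorem}

\begin{proof}
Condition on $R=R_k$ and scale it so that $\|R\|=1$. It suffices to show that the expected gain is at least $1/L$. The singular pair has gain at least $\sigma_1(R)^2\ge1/\min(m,n)$.

For any random matrix $M$ we have $|\langle R,M\rangle|=\sqrt{G(M)}\,\|\mathcal PM\|$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\E\,G(M)\ge\frac{(\E\langle R,M\rangle)^2}{\E\|\mathcal PM\|^2}.
\end{equation}
Let $M=Rgg^T$. Then $\E\langle R,M\rangle=1$ and $\langle E_l,M\rangle=g^TE_l^TRg$. Every square matrix $B$ satisfies
\[
\E(g^TBg)^2=(\tr B)^2+\tfrac12\|B+B^T\|^2\le(\tr B)^2+2\|B\|^2 .
\]
Summing over $B=E_l^TR$ and using $\tr\Gamma=N$, we obtain
\[
\E\|\mathcal PM\|^2\le1+2\tr(\Gamma RR^T)\le1+2\min\{\sigma_1(\Gamma),\ N\sigma_1(R)^2\}.
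\]
With \eqref{cs}, this accounts for the last term of $L$. Finally, $\ell=(1+\sqrt{8N+1})/2$ solves $\ell=1+2N/\ell$. If $\sigma_1(R)^2\ge1/\ell$, the singular pair gains at least $1/\ell$. Otherwise $\E\,G(M)\ge1/(1+2N/\ell)=1/\ell$.
\end{proof}

\begin{remark}
Let $N=r(r+1)/2$ with $r\le\min(m,n)$, so that $\ell=r+1$. Let $\mathcal P$ take the symmetric part of the leading $r\times r$ block, and let this block of $Y$ be the identity $I_r$. If $X$ has rank at most $k$, its leading block $Z$ has a null space of dimension at least $r-k$. The compression of $I_r-(Z+Z^T)/2$ to that space is the identity. Hence $\|\mathcal P(Y-X)\|^2\ge(1-k/r)\|\mathcal PY\|^2$, and no rank-one pursuit can replace $\ell$ by a number below $\ell-1$.
\end{remark}

\section{Effect of Exact and Inexact Top Singular Vectors}\label{sec:svd}

We return to matrix completion and to the algorithms of \cite{Wang}. We first show that exact singular vectors cannot give Theorem~\ref{thm:main}: their worst case is governed by $\nu$.

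\begin{theorem}\label{thm:exact}
With exact top singular pairs, OR1MP and EOR1MP satisfy $\|R_{k+1}\|^2\le(1-1/\nu)^k\|Y\|_\Omega^2$. For every $\Omega$ and every $\epsilon>0$, there is a $Y$ with $Y_\Omega\ne0$ on which both satisfy
\[
\|R_{k+1}\|^2\ge\frac{1-k/\nu}{1+\epsilon}\,\|Y\|_\Omega^2,\qquad 0\le k\le\nu .
\]
\end{theorem}

\begin{proof}
Every residual is supported on $\nu$ rows and columns, so its rank is at most $\nu$. The gain is therefore at least $\sigma_1(R_k)^2\ge\|R_k\|^2/\nu$, as in \cite{Wang}.

For the second claim, place distinct numbers from $[1,\sqrt{1+\epsilon}]$ on a largest matching, and zeros elsewhere. The nonzero singular values of such a matrix are its nonzero entries. By induction, each basis matrix is the indicator of the largest remaining entry, and both weight updates remove that entry and nothing else. Thus $\|R_{k+1}\|^2\ge\nu-k$, while $\|Y\|_\Omega^2\le(1+\epsilon)\nu$.
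\end{proof}

In practice the singular pair comes from the power method. Running $t\ge0$ rounds from a vector $g$ gives, up to normalization,
\begin{equation}\label{power}
v=(R_k^TR_k)^tg,\qquad u=R_kv,\qquad M_k=uv^T .
\end{equation}
In \cite[Theorem 6.1]{Wang}, inexactness can only slow the rate. With a random start, it improves the worst case on sparse patterns.

\begin{theorem}\label{thm:power}
Suppose that OR1MP or EOR1MP uses \eqref{power} with a fresh standard Gaussian vector $g$ in each iteration. Then, for all $k\ge1$,
\[
\E\|R_k\|^2\le\left(1-\frac1{3\nu}\Big(\frac{\nu}{\Delta_r}\Big)^{1/(2t+1)}\right)^{k-1}\|Y\|_\Omega^2 .
\]
\end{theorem}

\begin{proof}
Condition on $R=R_k\ne0$. Put $B=R^TR$, $s=2t+1$ and $S=\tr B^s$. Then $\E\langle R,uv^T\rangle=\E\|u\|^2=S$ and $\E v_j^2=(B^{s-1})_{jj}$. We claim that
\[
\sum_{j\in\Omega_i}\E v_j^2\le\Delta_r^{1/s}S^{1-1/s}\qquad\text{for every row } i .
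\]
For $s=1$ this is clear. For $s>1$, Jensen's inequality in an eigenbasis of $B$ gives $(B^{s-1})_{jj}\le((B^s)_{jj})^{1-1/s}$, and H\"older's inequality gives the claim.

Since $u_i$ and $v_j$ are centered Gaussian variables, $\E u_i^2v_j^2\le(\E u_i^4\,\E v_j^4)^{1/2}=3\,\E u_i^2\,\E v_j^2$. Hence $\E\|uv^T\|_\Omega^2\le3\Delta_r^{1/s}S^{2-1/s}$. As $B$ has rank at most $\nu$, H\"older's inequality also gives $\|R\|^2\le\nu^{1-1/s}S^{1/s}$. By \eqref{cs} with $\mathcal PM=M_\Omega$,
\[
\E\,G(uv^T)\ge\frac{S^{1/s}}{3\Delta_r^{1/s}}\ge\frac{\|R\|^2}{3\Delta_r^{1/s}\nu^{1-1/s}} .
\]
Both weight updates reduce the squared residual by at least the gain, which proves the theorem.
\end{proof}

\begin{remark}
Consider an $n\times n$ pattern that contains a perfect matching and has $\Delta_r=O(\log n)$. To halve the residual in the worst case, exact singular vectors need $\Theta(n)$ iterations. One power round needs $O(n^{2/3}\log^{1/3}n)$ iterations to do so in mean square. Algorithm~\ref{alg:main} needs $O(\log n)$.
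\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that the best linear rate of rank-one pursuit for matrix completion is determined, up to an absolute constant, by the maximum average degree of the observation pattern. A deterministic linear-time choice of the basis attains this rate with either weight update of \cite{Wang}, and a damped version also controls the unobserved entries. For matrix sensing, $\min(m,n)$ can be replaced by about $\sqrt{2N}$.

These are worst-case results on the residual, as is \eqref{old}. They do not assert recovery of the missing entries, and we have not tested prediction accuracy numerically. The best constants between $d/12$ and $12d$ remain open, as does the sharpness of the exponent in Theorem~\ref{thm:power}.

\appendix
\section{Incremental Computation of the Basis}

The numbers $a_i$, $b_j$, $h_{ij}$, $x_{ij}$ and $c_j=\mu\sum_ih_{ij}/b_j$ take a constant number of passes over $\Omega$. While rounding $\eta$, we maintain
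\[
s_i=\sum_{l\in\Omega_i}h_{il}\eta_l,\qquad r_i=\sum_{l\in\Omega_i}x_{il}\eta_l,\qquad s_0=\sum_lc_l\eta_l,\qquad r_0=\sum_lb_l\eta_l .
\]
These sums give each bracket in \eqref{F} in constant time. So $F$ can be evaluated, and the quadratic $F(q\mathbf1)$ maximized, in $O(|\Omega|+m+n)$ operations. The new value of $\eta_j$ is decided by the sign of
\begin{align*}
\frac{\partial F}{\partial\eta_j}={}&\sum_{i:(i,j)\in\Omega}\Big[h_{ij}-h_{ij}(r_i-x_{ij}\eta_j)-x_{ij}(s_i-h_{ij}\eta_j)\Big]\\
&-c_j(r_0-b_j\eta_j)-b_j(s_0-c_j\eta_j).
\end{align*}
Evaluating this expression and updating the sums involve only the observed entries of column $j$ and a constant number of further operations. The same is true of \eqref{signs} and the update of $z$. Finally, $W_i=(1-\mu)\sum_{j\in\Omega_i}w_j+\mu\sum_jw_j$, so the scores and the vector $u$ also take linear time. The total cost of Algorithm~\ref{alg:basis} is $O(|\Omega|+m+n)$.

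\end{document}
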